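# A limit law for the self-adaptive algorithm for the SCFPP at a tangential solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive algorithm of Kitkuan, Kumam, Berinde and Padcharoen with a constant factor $\sigma$ and no viscosity term. The operators are relaxed projections in Euclidean spaces, and the two smooth constraint sets touch nondegenerately at one point. Let $\sigma$ lie below an explicit threshold and outside a countable set, and let the starting point have a density carried by a certain set of Lebesgue density one at the solution. We prove that $n$ times the $n$-th error converges in distribution. The limit points in a direction of least relative curvature. Its length has explicit moments and, up to scale, does not depend on the dimension or on the shapes of the sets. The threshold depends on the linear operator, and this cannot be avoided: for metric projections and any $\sigma\in(0,1)$, a rescaling of the problem makes the error at least of order $n^{-1/2}$ on a set of positive lower density.

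**Key Words:** split common fixed point problem, demicontractive operator, self-adaptive step, expanding map, limit law.

**Mathematics Subject Classification:** Primary 47H09; Secondary 49M05, 37E10, 60G18.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Given operators $S$ on $H_1$ and $T$ on $H_2$, the split common fixed point problem (**SCFPP**) of Censor and Segal [5] reads
$$\text{find } u^*\in F(S)\ \text{ such that }\ Au^*\in F(T).$$
For $S=P_C$ and $T=P_Q$, Byrne [4] used the iteration
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).$$
Its admissible steps depend on $\|A\|$, as do those of Moudafi's algorithm [17] for demicontractive operators.

Kitkuan, Kumam, Berinde and Padcharoen [12] avoid this norm. With $w(x)=x-Sx+A^*(I-T)Ax$, they compute
$$y_n=x_n-\rho_nw(x_n),\qquad \rho_n=\sigma_n\frac{\|x_n-Sx_n\|^2+\|Ax_n-TAx_n\|^2}{\|w(x_n)\|^2},\tag{1.1}$$
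and then take a viscosity step. Steps of this type go back to Polyak [19] and Pierra [18]; for the **SCFPP** see Wang [21] and Yao, Liou and Postolache [22].

The convergence theorem in [12] assumes $\sum\rho_n^2<\infty$, whereas its experiments use $\sigma_n\equiv0.15$ or $0.2$. For constant $\sigma$ we have $\rho_n\ge\sigma/(1+\|A\|^2)$. Moreover, when the constraint sets are tangent, the two terms of $w$ can almost cancel, and the quotient in (1.1) is unbounded near the solution. This suggests a question: *what is the asymptotic form of the error when $\sigma$ is constant and the sets are tangent?*

For metric projections, (1.1) is a Polyak step, and nondegenerate tangency gives an objective with fourth-order growth. He, Gao, Jiang, Udell and Zhang [10, Theorem 4.1] then obtain a bound that amounts to $\|x_n-u^*\|=O(n^{-1/2})$. They also show that their worst-case orbits for quadratics can be unstable. Other algorithms are faster in such degenerate situations, notably the alternation of short and Polyak steps of Davis, Drusvyatskiy and Jiang [6] and the circumcentered-reflection method [2]. Our concern is the iteration (1.1) itself. Chaos in fast gradient methods was studied by van den Doel and Ascher [8], and Lim, Wan and Şimşekli [15] obtained random limits for gradient descent with an added chaotic perturbation. We know of no earlier limit law for the error of a deterministic self-adaptive method.

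Theorem 3.6 treats relaxed projections in finite dimension, with smooth nondegenerate contact and $\sigma<\sigma_0$ outside a countable set. On a set of starting points of density one at $u^*$,
$$c\,n(x_n-u^*)\longrightarrow Z\,v^*(x_0)\quad\text{in distribution.}$$
Here $v^*(x_0)$ is a direction of least relative curvature, and $Z$ is an explicit nonconstant random variable independent of $x_0$. Theorem 3.7 shows that no single $\sigma\in(0,1)$ gives this behaviour for all $A$.

The mechanism is as follows. The position of $x_n$ across the gap between the sets follows an expanding circle map. Occasionally it lands near the point of cancellation, and a long step removes a fraction of the error. These steps can be far too long for the directions of large curvature, but their distribution damps those directions all the same. This is a half-line analogue of the arcsine step sizes of [1, 20]. The proof uses the Lasota–Yorke inequality [14] and Dolgopyat's method of standard pairs [7, 9].

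## 2 Preliminaries

An operator $S$ is $\beta$-demicontractive, $\beta<1$, if
$$\|Sx-z\|^2\le\|x-z\|^2+\beta\|x-Sx\|^2\qquad\text{for all } x \text{ and all } z\in F(S).$$
The relaxed projection $I-\lambda(I-P_C)$, $\lambda>0$, is Lipschitz and $(1-2/\lambda)$-demicontractive. Both operators in [12, Example 4.1] have this form.

We write $\operatorname{Var}$ for essential total variation, $\lesssim$ for inequality up to a constant factor, and $\asymp$ for the two-sided version. A set has density one at $u^*$ if the proportion of the ball $\{\|x-u^*\|\le\delta\}$ that it fills tends to $1$ as $\delta\to0$.

**Lemma 2.1.** [11, 16] Consider a piecewise $C^2$ map of a compact interval, with finitely many pieces and derivative of modulus at least a constant greater than $1$. Suppose that each subinterval is mapped by some iterate onto the whole interval, up to finitely many points. Then the map has a unique invariant probability density. This density has bounded variation, is bounded away from zero, and attracts every probability density in $L^1$.

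For $0<\theta<1$ put
$$\Psi(k)=\int_{\mathbb R}\Big[1-\Big(1-\frac{\theta}{1+u^2}\Big)^k\Big]du.\tag{2.1}$$
This is the Laplace exponent of a nonlattice subordinator $\Theta$. The elementary formula
$$\int_{\mathbb R}\log\Big|1-\frac{t}{1+u^2}\Big|\,du=2\pi\big(\sqrt{(1-t)_+}-1\big),\qquad t\ge0,\tag{2.2}$$
shows that its mean is $\Psi'(0)=2\pi(1-\sqrt{1-\theta})$.

For $y>0$, Lamperti's time change [13] defines $\mathcal Y_t=ye^{-\Theta_{t'}}$, where $\int_0^{t'}e^{\Theta_s}ds=yt$. Optional stopping of the martingale $e^{-k\Theta_t}+\Psi(k)\int_0^te^{-k\Theta_s}ds$ gives
$$\tfrac{d}{dt}\,\mathbb E\mathcal Y_t^k=-\Psi(k)\,\mathbb E\mathcal Y_t^{k+1},\qquad k\ge1.\tag{2.3}$$
The next lemma is the entrance theorem of Bertoin and Caballero for nonlattice subordinators with finite mean, applied to $1/\mathcal Y$.

**Lemma 2.2.** [3] As $y\to\infty$, $\mathcal Y_1$ converges in distribution to a positive random variable $Z$, determined by
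$$\mathbb EZ^k=\frac{(k-1)!}{2\pi(1-\sqrt{1-\theta})\,\Psi(1)\cdots\Psi(k-1)},\qquad k=1,2,\dots\tag{2.4}$$

## 3 The Main Results

We work under the following hypotheses.

(A1) $A:\mathbb R^d\to\mathbb R^l$ is linear, $d\ge2$, and $C\subset\mathbb R^d$, $Q\subset\mathbb R^l$ are closed convex sets with nonempty interior.

(A2) $S=I-\lambda_1(I-P_C)$ and $T=I-\lambda_2(I-P_Q)$, with $\lambda_1,\lambda_2>0$.

(A3) $u^*\in\partial C$, $Au^*\in\partial Q$, and both boundaries are $C^\infty$ near these points. Let $h_1(x)$ and $h_2(x)$ be the signed distances from $x$ to $\partial C$ and from $Ax$ to $\partial Q$, positive outside the sets. Then $\nabla h_1(u^*)=-e$ and $\nabla h_2(u^*)=ae$ with $a>0$.

(A4) The Hessian of $h_1+h_2/a$ at $u^*$, restricted to $e^\perp$, is a positive definite form $M$.

Let $\mu$ be the least eigenvalue of $M$ and $E$ its eigenspace. Put
$$\Lambda=\lambda_1+a^2\lambda_2,\quad \nu=\frac{a^2\lambda_1\lambda_2}{\Lambda},\quad \theta=\frac{\sigma(1+a^2)\lambda_1\lambda_2}{2\Lambda},\quad \sigma_0=\frac{\min\{\lambda_1,a^2\lambda_2\}}{\lambda_1^2+a^2\lambda_2^2}.$$
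The point $u^*$ is the only solution, so we omit the viscosity step, whose purpose is to select one. We translate so that $u^*=0$.

**Algorithm 3.1.** Fix $\sigma>0$ with $\sigma\bar\lambda<1$, where $\bar\lambda=\max\{\lambda_1,\lambda_2\}$, and choose $x_0$. If $w(x_n)=0$, stop. Otherwise set
$$x_{n+1}=x_n-\sigma\frac{R(x_n)}{\|w(x_n)\|^2}\,w(x_n),\qquad R(x)=\|x-Sx\|^2+\|Ax-TAx\|^2 .$$

Note that $\sigma_0\bar\lambda<1$ and $\theta<1/2$. A superscript $+$ denotes the value after one step. From $\langle w,x\rangle\ge R/\bar\lambda$ and $\|w\|^2\le(1+\|A\|^2)R$ we get $\|x\|^2-\|x^+\|^2\gtrsim R(x)$. Hence $\|x_n\|$ decreases to $0$, uniformly for bounded $x_0$.

We now introduce coordinates. Let $\xi$ be the projection of $x$ on $e^\perp$, and put $\epsilon=|\xi|$ and $v=\xi/\epsilon$. Near $0$,
$$C=\{\langle x,e\rangle\ge\varphi_1(\xi)\},\qquad A^{-1}Q=\{\langle x,e\rangle\le\varphi_2(\xi)\},$$
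and $q:=\varphi_1-\varphi_2=\tfrac12\langle M\xi,\xi\rangle+O(\epsilon^3)$. With $b_1=a^2\lambda_2/\Lambda$ and $b_2=\lambda_1/\Lambda$, define $s$ by
$$\langle x,e\rangle=\varphi_2(\xi)+(s+b_2)q(\xi).$$
The *gap* between the sets is $-b_2\le s\le b_1$. Let $U(s)=\lambda_1^2(b_1-s)^2+a^2\lambda_2^2(s+b_2)^2$ and
$$G(s)=\begin{cases}s-\sigma\lambda_1(s-b_1),&s\le-b_2,\\ s-\sigma U(s)/(\Lambda s),&-b_2\le s\le b_1,\\ s-\sigma\lambda_2(s+b_2),&s\ge b_1.\end{cases}$$
This is a continuous map of the circle $\mathbb R\cup\{\infty\}$, with $G(0)=G(\infty)=\infty$.

Put $r=\sqrt{s^2+\epsilon^2}$ and
$$\mathcal D=\mathcal D(K,\delta)=\{x:\ \|x\|\le\delta,\ \xi\ne0,\ |s|\epsilon\le K\}.$$
Constants may depend on $K$ but not on $\delta$. On $\mathcal D$ we have $\epsilon\le r\lesssim1/\epsilon$ and $\|x\|\asymp\epsilon$.

We write $F=\mathcal O(H)$ if $\epsilon^{|i|}r^j|\partial_\xi^i\partial_s^jF|\lesssim H$ for $|i|+j\le2$, separately in the gap and on each side of it. These bounds multiply under products. A smooth function of $x$ that vanishes at $0$ is $\mathcal O(\epsilon)$.

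**Lemma 3.2.** There is a linear form $\ell$ on $e^\perp$ with the following property. Put $\tau=\langle M\xi,\xi\rangle/|M\xi|^2$ and $u=(\Lambda s+\ell(\xi))/(\nu|M\xi|)$. Let
$$(\omega,\zeta)=\Big(\frac\theta{1+u^2},\frac{\epsilon^2}r\Big)\ \text{ in the gap},\qquad(\omega,\zeta)=(0,\epsilon^2r)\ \text{ outside it}.$$
If $K$ is large and $\delta$ is small, then $\mathcal D$ is mapped into itself, and on $\mathcal D$:

(a) $\xi^+=(I-\omega\tau M)\xi+\mathcal O(\epsilon\zeta)$ and $\epsilon^+\asymp\epsilon$. In the gap, $\omega=\mathcal O(\epsilon^2/r^2)$.

(b) $s^+=G(s)+\mathcal O(\epsilon r)$ outside the gap, and $s^+=G(s)+\mathcal O(\epsilon/r^2)$ in the part $|s|\ge\epsilon$ of the gap.

(c) In the gap, with $\varkappa=\langle M\xi,\xi\rangle\langle M^3\xi,\xi\rangle/|M\xi|^4\ge1$,
$$s^+=-\frac{2\theta}{|M\xi|}\,\frac{u(1+u^2)}{(1+u^2)^2-2\theta(1+u^2)+\varkappa\theta^2}+\mathcal O(1)=\mathcal O(1/r).$$

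*Proof.* We have $h_1=c_1q\,(b_1-s)$ and $h_2=ac_2q\,(s+b_2)$, where $c_i(x)$ is smooth and $c_i(0)=1$. Also $w=\sum\lambda_i(h_i)_+\nabla h_i$, $R=\sum\lambda_i^2(h_i)_+^2$, and
$$s^++b_2=\frac{q}{q^+}\Big(s+b_2+\frac{\langle x^+-x,e\rangle+\varphi_2(\xi)-\varphi_2(\xi^+)}{q}\Big).\tag{3.1}$$

Outside the gap only one constraint is active, and $x^+-x=q\,(G(s)-s)(e+\mathcal O(\epsilon))$. Thus $\xi^+-\xi=\mathcal O(\epsilon^3r)$ and $q^+/q=1+\mathcal O(\epsilon^2r)$. This gives (a) and (b) there.

In the gap, $w/q$ is smooth in $(\xi,s)$, also across $\xi=0$, where it equals $\Lambda se$. Since $\lambda_1b_1=a^2\lambda_2b_2=\nu$, Taylor's formula gives a linear form $\ell$ such that
$$w/q=w_0+\mathcal O(\epsilon r),\qquad w_0=\nu M\xi+(\Lambda s+\ell(\xi))e .$$
Here $|w_0|^2=\nu^2|M\xi|^2(1+u^2)\asymp r^2$. As $R/q^2=U(s)+\mathcal O(\epsilon)$, we obtain
$$x^+-x=-\sigma q\big(U(s)\,w_0/|w_0|^2+\mathcal O(\epsilon/r)\big).\tag{3.2}$$
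Now $U(s)=U(0)+\mathcal O(r)$ and $\sigma U(0)=2\theta\nu$. So the tangential part of (3.2) is the formula in (a). Furthermore,
$$(1-\omega)^2\le|(I-\omega\tau M)v|^2=1-\omega(2-\omega)\tau\langle Mv,v\rangle,\tag{3.3}$$
whence $\epsilon^+\asymp\epsilon$.

By (a), $q^+/q$ equals both $1+\mathcal O(\epsilon^2/r^2)$ and $1-2\omega+\varkappa\omega^2+\mathcal O(\epsilon)$. Insert (3.2) in (3.1). The first expression for $q^+/q$ gives (b), because $\langle w_0,e\rangle/|w_0|^2=1/(\Lambda s)+\mathcal O(\epsilon/r^2)$ when $|s|\ge\epsilon$. The second gives (c).

Finally, in the gap $|s^+|\epsilon^+$ is bounded independently of $K$. Outside it, $|s^+|\epsilon^+\le K\max_i(1-\sigma\lambda_i)+O(\epsilon)$. Hence $\mathcal D$ is invariant. □

From here to the end of the proof of Theorem 3.6 we assume that $\sigma<\sigma_0$ and that
$$G^j(b_1)\ne0\quad\text{and}\quad G^j(-b_2)\ne0\qquad\text{for all }j\ge0.\tag{3.4}$$
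Condition (3.4) excludes at most countably many $\sigma$. Indeed, for a fixed sequence of branches, each of these iterates is a rational function of $\sigma$ that is nonzero at $\sigma=0$. We fix $\eta=1/20$ and $\kappa=\eta/6$.

**Lemma 3.3.** The map $G$ has a unique invariant probability density $p$, and $p(0):=p(0+)>0$. For small $c_0>0$ put
$$m=U^{-1}+c_0U^{-(1+\eta)/2},\qquad g=\frac{m}{(m\circ G)\,G'},\qquad g_N=\prod_{j<N}g\circ G^j .$$
Then $g$ has bounded variation, $\sup g<1$, and $g(s)\to0$ as $s\to0$. There are $\gamma<1$ and $B$ such that
$$\operatorname{Var}(gf)\le\gamma\operatorname{Var}f+B\int|f|m\,ds.\tag{3.5}$$
There are also numbers $\alpha_N\to0$ such that, for compactly supported $f$,
$$\Big|m(0)\sum_{G^Nz=0}g_N(z)f(z+)-p(0)\int fm\,ds\Big|\le\alpha_N\operatorname{Var}f.\tag{3.6}$$

*Proof.* We first show that $G$ expands the metric $ds/U$. Let $\Lambda_2=\lambda_1^2+a^2\lambda_2^2$, write $U=\Lambda_2|s-z_0|^2$ with $z_0\notin\mathbb R$, and put $\beta=\sigma\Lambda_2/\Lambda\in(0,1)$. In the gap, strict convexity gives
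$$\frac{U\circ G}{U\,G'}=\frac{|(1-\beta)s+\beta z_0|^2}{(1-\beta)s^2+\beta|z_0|^2}<1.$$
For $s\ge b_1$ we have $s+b_2\ge1$, and
$$U\circ G-UG'=\sigma\lambda_2\big(\lambda_1^2-(1-\sigma\lambda_2)\Lambda_2(s+b_2)^2\big)<0,$$
because $\sigma\Lambda_2<a^2\lambda_2$. The case $s\le-b_2$ is symmetric and uses $\sigma\Lambda_2<\lambda_1$. At $\pm\infty$ the quotient tends to $1-\sigma\lambda_i$.

So, in the coordinate $\int ds/U$, the map $G$ is a piecewise analytic, uniformly expanding double covering of the circle. Lemma 2.1 applies and provides $p$.

At $\pm\infty$, the quotient that defines $g$, formed with either summand of $m$, tends to $1-\sigma\lambda_i$ or $(1-\sigma\lambda_i)^\eta$. On a bounded set the first summand dominates when $c_0$ is small. Hence $\sup g<1$. Near $0$ we have $g\asymp|s|^{1-\eta}$ and $g'=O(|s|^{-\eta})$, and at infinity $g'=O(|s|^{\eta-2})$. The only jumps of $g$ are at $b_1$ and $-b_2$.

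To prove (3.5), cut $\mathbb R$ at these two points and at finitely many others. Do this so that $g$ varies by at most $\alpha$ inside each interval and no interval touches both jumps. On each interval $I$,
$$\sup_I|f|\le\operatorname{Var}_If+\int_I|f|m\Big/\int_Im.$$
Charge a jump of size $J$ to the side where $g$ is smaller. There $g\le\sup g-J+\alpha$. This gives (3.5) with $\gamma=\sup g+2\alpha$.

The operator $\mathcal Lf(s)=\sum_{Gz=s}g(z)f(z)$ transports densities with respect to $m\,ds$, and $\operatorname{Var}\mathcal Lf\le\operatorname{Var}(gf)$. Let $\operatorname{Var}f\le1$. The functions $f_N=\mathcal L^Nf-(p/m)\int fm$ have uniformly bounded variation by (3.5). They tend to $0$ in $L^1(m)$, uniformly in $f$, by Lemma 2.1 and Helly's compactness theorem. Applying the iterated inequality (3.5) to $f_{\lfloor N/2\rfloor}$ shows that $\|f_N\|_\infty\to0$ uniformly in $f$. Taking right limits at $0$ gives (3.6). □

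The true iteration has folds, which we remove by a cutoff. In the gap put
$$\Delta=r^2\partial_ss^+,\qquad\chi=\min\{1,(\epsilon^{-\eta}|\Delta|-1)_+\},$$
and put $\chi=1$ elsewhere. By Lemma 3.2(b), $\Delta\gtrsim1$, and hence $\chi=1$, unless $|s|\lesssim\epsilon$. The products $W_n=\prod_{j<n}\chi(x_j)$ decrease to a limit $W_\infty$.

A *weight* is a sequence
$$X_n=\epsilon_n^k\,\phi(v_n)\prod_{j<n}\psi(v_j,\omega_j),$$
where $k\in\mathbb R$, the functions $\phi,\psi$ are smooth and positive, and $\psi(\cdot,0)=1$. By Lemma 3.2(a), $X_{n+1}/X_n=\Xi(x_n)$ with
$$\Xi=\Xi_0(v,\omega)+\mathcal O(\zeta),\qquad\Xi_0\text{ smooth},\quad\Xi_0(\cdot,0)=1.\tag{3.7}$$
Constants may now depend on the weight.

An *admissible curve* is a locally Lipschitz graph $\xi=\xi(s)$ in $\mathcal D$, over a bounded open interval $I$, such that
$$\frac{d\xi}{ds}=\epsilon^{3/4}m(s)\,y(s),\qquad|y|\le1,\qquad\operatorname{Var}_Iy\le B_0:=\frac{1+\operatorname{Var}g}{1-\sup g}.$$
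A *pair* $(\Gamma,f)$ consists of such a curve and a function $f\ge0$ of bounded variation on $\mathbb R$ that vanishes off $I$. It represents the measure $fm\,ds$ on $\Gamma$. Note that $\sup f\le\operatorname{Var}f$.

Below, $o(1)$ refers to $\delta\to0$ and is uniform over curves. Since $\epsilon\le\delta$ and $\epsilon\lesssim\min\{r,1/r\}$,
$$\int_I\epsilon^{\beta}\,\frac{ds}r=o(1)\qquad\text{for each }\beta>0.\tag{3.8}$$
The *core* of a curve is its part $|s|\le\epsilon^{1/2}$. It is an interval, because $|d\epsilon^{1/2}/ds|=o(1)$. On the core, $\xi$ varies by $O(\epsilon^{5/4})$.

**Lemma 3.4.** Let $(\Gamma,f)$ be a pair and $X$ a weight. The image of $\chi\Xi fm\,ds$ under one step is a countable sum of pairs $(\Gamma_i,f_i)$ with $\sum\operatorname{Var}f_i\lesssim\operatorname{Var}f$. If $\delta$ is small, depending on $X$, then:

(a) $\sum\operatorname{Var}f_i\le\gamma\operatorname{Var}f+B\int fm\,ds$, with a slightly larger $\gamma<1$.

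(b) $\sum\operatorname{Var}f_i=o(1)\operatorname{Var}f$ if $f$ vanishes off the core.

(c) Off the core, $s^+$ increases with $s$, and the image density at $s^+$ is $(g(s)+o(1))f(s)$.

*Proof.* Let $\mathcal O_1(H)$ denote the first-order version of $\mathcal O(H)$ for functions $F(\xi,s,y)$, including the bound $|\partial_yF|\lesssim H$. Along $\Gamma$ such a function satisfies
$$|dF|\lesssim H\big(ds/r+\epsilon^{-1/4}m\,ds+|dy|\big).$$
We have $m\lesssim1/r$ everywhere, and $\epsilon^{-1/4}m\lesssim1/r$ on the core. Call a function *small* if its supremum and variation are $o(1)$. By (3.8), a function is small if it is $\mathcal O_1(\epsilon^{1/10})$ on the core and $\mathcal O_1(\epsilon^{1/2})$ off it. The at most four junctions between zones contribute only $o(1)$.

Put $D=ds^+/ds=\partial_ss^++\epsilon^{3/4}m\,\partial_\xi s^+\cdot y$ and $\hat g=m(s)/(m(s^+)|D|)$. Where $D\ne0$, the image density is $\chi\Xi\hat gf$. The normalized slope of the image curve is
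$$y^+=\operatorname{sgn}(D)\,\hat g\,(\epsilon/\epsilon^+)^{3/4}\big(\partial_\xi\xi^+\,y+\epsilon^{-3/4}m^{-1}\partial_s\xi^+\big).$$

Off the core, Lemma 3.2 gives
$$D=G'\,(1+\mathcal O_1(\epsilon^{1/2})),\qquad m(s^+)=m(G(s))\,(1+\mathcal O_1(\epsilon^{1/2})).$$
It also gives $\partial_\xi\xi^+=I+\mathcal O_1(\epsilon)$ and $\epsilon^{-3/4}m^{-1}\partial_s\xi^+=\mathcal O_1(\epsilon^{3/4})$. Moreover $\chi=1$, and both $\Xi$ and $\epsilon/\epsilon^+$ are $1+\mathcal O_1(\epsilon)$. Hence $\chi\Xi\hat g-g$ and $y^+-gy$ are $\mathcal O_1(\epsilon^{1/2})$.

On the core, $r^2D=\Delta+\mathcal O_1(\epsilon^{1/4})$. Where $\chi>0$, therefore, $D$ has the sign of $\Delta$ and $1/D=\mathcal O_1(r^2\epsilon^{-2\eta})$. Also
$$1/m(s^+)=\mathcal O_1(r^{-1-\eta}),\quad\chi=\mathcal O_1(\epsilon^{-\eta}),\quad\partial_\xi\xi^+=\mathcal O_1(1),\quad\partial_s\xi^+=\mathcal O_1(\epsilon^3/r^3).$$
Since $\epsilon\le r\lesssim\epsilon^{1/2}$, it follows that
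$$\chi\Xi\hat g=\mathcal O_1(r^{1-\eta}\epsilon^{-3\eta}),\qquad y^+=\mathcal O_1(r^{1-\eta}\epsilon^{-2\eta}+\epsilon^{1/4-3\eta}),$$
and both are $\mathcal O_1(\epsilon^{1/10})$. The function $g$ is itself small on the core.

Thus $\chi\Xi\hat g-g$ is small on $I$, and $y^+-gy$ is small on each component of $\{\chi>0\}$. On such a component $s^+$ is strictly monotone, $|y^+|\le1$, and
$$\operatorname{Var}y^+\le B_0\sup g+\operatorname{Var}g+o(1)\le B_0.$$
So its image is admissible. The function $\chi\Xi\hat g$ tends to zero at the endpoints of components inside $I$. Hence $\sum\operatorname{Var}f_i\le\operatorname{Var}(\chi\Xi\hat gf)$, and all assertions follow from this and (3.5). □

Let $f_0\ge0$ be either $\mathbf 1_{\mathcal D}$ or a $C^1$ function with compact support in the interior of $\mathcal D$. Since $dx=q\,d\xi\,ds$, the measure $f_0X_0\,dx$ is an integral of pairs on the segments $\xi=\mathrm{const}$. By Lemma 3.4, the image of $f_0W_nX_n\,dx$ after $n$ steps is again an integral of pairs. Its mass is
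$$\mathcal M_X(n)=\int f_0W_nX_n\,dx .$$
Let $\mathcal V_X(n)$ be the corresponding integral of the variations of the densities. Then $\mathcal M_X\lesssim\mathcal V_X$ and, for small $\delta$,
$$\mathcal V_X(n+1)\le\gamma\mathcal V_X(n)+B\mathcal M_X(n).\tag{3.9}$$
Define the *drift* of $X$ by
$$\Psi_X(v)=p(0)\frac{\nu|Mv|}{\Lambda}\int_{\mathbb R}\Big[1-\Xi_0\Big(v,\frac\theta{1+u^2}\Big)\Big]du .$$

**Lemma 3.5.** (a) On every admissible curve, the functions
$$\epsilon^{-1}|1-\Xi|,\qquad\epsilon^{-1-\kappa}(1-\chi),\qquad\epsilon^{-1-2\kappa}\zeta$$
have integrals $O(1)$ with respect to $m\,ds$.

(b) Suppose that $\pm\Psi_X>0$ everywhere, and let $Y$ be the weight $Y_n=X_n\epsilon_n|\Psi_X(v_n)|$. For each $\alpha>0$ there is $N$ such that, for small $\delta$,
$$\big|\mathcal M_X(n+N)-\mathcal M_X(n+N+1)\mp\mathcal M_Y(n)\big|\le\alpha\mathcal V_Y(n).$$

*Proof.* (a) Everywhere $\zeta m\lesssim\epsilon^{1+\eta}/r$, and off the core $\omega m/\epsilon\lesssim\epsilon^{1/2}/r$. By (3.7) and (3.8), the third integral is $o(1)$, and so is the part of the first that lies off the core.

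On the core, freeze $\xi$ at one of its values. This changes $v$ by $O(\epsilon^{1/4})$ and $u$ by $O(\epsilon^{1/4}(1+|u|))$. In the frozen variable, $ds=\nu|M\xi|\,du/\Lambda$. As $|1-\Xi_0|\lesssim1/(1+u^2)$, the first integral is bounded.

Where $\chi<1$, the variable $u$ is bounded and $|\Delta|<2\epsilon^\eta$. The derivative of the rational function in Lemma 3.2(c) has a numerator of degree six with leading coefficient $-1$. At the frozen values, this polynomial is $O(\epsilon^\eta)$. So $u$ is within $O(\epsilon^{\eta/6})$ of one of its complex roots, and $\{\chi<1\}$ has length $O(\epsilon^{1+\kappa})$.

(b) Put $F=(1-\chi\Xi)/(\epsilon|\Psi_X|)$. Then
$$\mathcal M_X(n)-\mathcal M_X(n+1)=\int f_0W_nY_nF(x_n)\,dx.$$
The computation in (a) shows that the integral of $|F|m$ is $O(1)$ on the core and $o(1)$ off it. If the curve crosses the core completely, the same computation gives
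$$\int_{\rm core}Fm\,ds=\pm\frac{m(0)}{p(0)}+o(1).\tag{3.10}$$

Fix $N$ and a pair $(\Gamma,f)$ for the weight $Y$ at time $n$. We integrate $F$ over its $N$-th image, and write $s_j$ for the $s$-coordinate $j$ steps later. The parts off the core contribute $o(1)\operatorname{Var}f$. By Lemma 3.4(b), so do the points that visited a core at one of the $N$ preceding times.

For the remaining points, $s_j=G^j(s)+o(1)$ in the metric of the circle, for $j\le N$. This follows from Lemma 3.2(b) and the uniform continuity of $G$. If such a point ends in a core, it therefore started within $o(1)$ of some $z\in G^{-N}(0)$.

Choose disjoint open intervals $I_z\ni z$ such that, for $j<N$, the sets $G^j(\overline{I_z})$ avoid $0$, $\infty$, $b_1$ and $-b_2$. This is possible by (3.4) and because $G(0)=G(\infty)=\infty$.

If $I_z\subset I$, then by Lemma 3.4(c) the image of this part of $\Gamma$ is a single curve that crosses the core completely. Its density on the core is $(g_N(z)+o(1))f(s)$, with $s\in I_z$. By (3.10), it contributes
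$$\pm\frac{m(0)}{p(0)}g_N(z)f(z+)+O\big(g_N(z)\operatorname{Var}_{I_z}f\big)+o(1)\operatorname{Var}f .$$
If $I_z\not\subset I$, then $\sup_{I_z}f\le\operatorname{Var}_{I_z}f$, so the same formula holds.

Sum over $z$, using $g_N\le\gamma^N$ and (3.6). The total is
$$\pm\int fm\,ds+\big(O(\alpha_N+\gamma^N)+o(1)\big)\operatorname{Var}f.$$
Choose first $N$ and then $\delta$, and integrate over all pairs. □

**Theorem 3.6.** Assume (A1)–(A4). Let $0<\sigma<\sigma_0$ satisfy (3.4), which excludes at most countably many values, and put $c=p(0)\nu\mu/\Lambda$. There is a measurable set $\mathcal G$ of density one at $u^*$ on which Algorithm 3.1 has the following properties.

(i) For $x_0\in\mathcal G$, the direction $v_n=\xi_n/|\xi_n|$ converges to a unit vector $v^*(x_0)\in E$.

(ii) If $x_0$ has any absolutely continuous distribution carried by $\mathcal G$, then
$$c\,n(x_n-u^*)\longrightarrow Z\,v^*(x_0)\quad\text{in distribution},$$
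where $Z$ is independent of $x_0$ and has the law (2.4).

*Proof.* Fix a large integer $K$. We proceed in five steps.

**Step 1. A summability estimate.** Take $f_0=\mathbf 1_{\mathcal D}$ and a weight $X$ with $k>0$ and $\Psi_X>0$. Let $Y$ be as in Lemma 3.5. On an initial segment the density $Y_0q/m$ has variation $O(\epsilon^{k+2-\eta})$. Hence $\mathcal V_Y(0)+\mathcal M_X(0)\lesssim\delta^{d+k}$. For every $n_1$, (3.9) and Lemma 3.5(b) give
$$\sum_{n\le n_1}\mathcal V_Y(n)\lesssim\mathcal V_Y(0)+\sum_{n\le n_1}\mathcal M_Y(n),\qquad\sum_{n\le n_1}\mathcal M_Y(n)\le\mathcal M_X(N)+\alpha\sum_{n\le n_1}\mathcal V_Y(n).$$
Taking $\alpha$ small, we get $\sum_n\mathcal V_Y(n)\lesssim\delta^{d+k}$ for small $\delta$. By Lemma 3.5(a),
$$\int_{\mathcal D}W_\infty\sum_n|X_{n+1}-X_n|\,dx\lesssim\delta^{d+k}.\tag{3.11}$$
The weight $\epsilon_n^\kappa$ has positive drift by (3.3). For this weight, the other two bounds of Lemma 3.5(a) give
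$$\int_{\mathcal D}(1-W_\infty)\,dx+\int_{\mathcal D}W_\infty\sum_n\zeta_n\epsilon_n^{-\kappa}\,dx\lesssim\delta^{d+\kappa}.\tag{3.12}$$
So, outside a subset of $\mathcal D$ of measure $o(\delta^d)$, we have
$$W_\infty>0,\qquad\sum_n\zeta_n\epsilon_n^{-\kappa}\le\delta^{\kappa/2},\qquad|P_E\xi_0|\ge\delta^{\kappa/4}\epsilon_0.\tag{3.13}$$

**Step 2. The direction converges.** Let $\mu'>\mu$ be an eigenvalue of $M$, if there is one. Since $0<\tau\mu\le1$, formula (2.2) gives, with $\omega=\theta/(1+u^2)$,
$$\int_{\mathbb R}\log\frac{|1-\omega\tau\mu'|}{1-\omega\tau\mu}\,du=2\pi\Big(\sqrt{(1-\theta\tau\mu')_+}-\sqrt{1-\theta\tau\mu}\Big)<0 .$$
This holds however large $\mu'/\mu$ is. Consider the smooth majorant
$$L(t)=\log\frac{\sqrt{(1-t\mu')^2+\alpha t^2}}{1-t\mu}.$$
By monotone convergence and compactness, we can fix $\alpha>0$ so that
$$j(v):=-\frac1{\pi\theta}\int L(\omega\tau)\,du>0\qquad\text{for all }v.$$
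Then $J(v,\omega)=L(\omega\tau)+j(v)\omega$ has integral zero in $u$. Put
$$\Sigma_n=\sum_{i<n}J(v_i,\omega_i),\qquad\kappa_1=\tfrac12\min j,\qquad\kappa_2=\tfrac12\min\{\kappa_1,\kappa\}.$$

The two weights $(\epsilon_n^{\kappa_2}e^{\pm\Sigma_n})^\beta$ have positive drift for small $\beta>0$. Indeed, in the term of first order in $\beta$ the function $J$ contributes nothing, while (3.3) contributes a positive amount. By (3.11) and (3.12), both weights stay below $1$ outside a set of measure $o(\delta^d)$. That is,
$$|\Sigma_n|\le\kappa_2\log(1/\epsilon_n)\qquad\text{for all }n.$$
Assume this for every $\mu'$, together with (3.13).

By (3.3), $\log(\epsilon_l/\epsilon_{l+1})\le2\omega_l+O(\zeta_l)$. Also $\epsilon_n\lesssim\epsilon_i$ for $n\ge i$. Therefore
$$\prod_{i\le l<n}\frac{|1-\omega_l\tau_l\mu'|}{1-\omega_l\tau_l\mu}\lesssim(\epsilon_i\epsilon_n)^{-\kappa_2}\Big(\frac{\epsilon_n}{\epsilon_i}\Big)^{\kappa_1}\lesssim\epsilon_i^{-\kappa}\Big(\frac{\epsilon_n}{\epsilon_i}\Big)^{\kappa_1/2}.\tag{3.14}$$
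Let $\bar\xi_n=\xi_n/\prod_{l<n}(1-\omega_l\tau_l\mu)$. By Lemma 3.2(a),
$$\bar\xi_{n+1}=\frac{I-\omega_n\tau_nM}{1-\omega_n\tau_n\mu}\,\bar\xi_n+O(\zeta_n|\bar\xi_n|),$$
and the matrix is the identity on $E$.

Variation of constants, with (3.13) and (3.14), gives $\sup_n|\bar\xi_n|\lesssim\epsilon_0^{1-\kappa}$. By dominated convergence, the components of $\bar\xi_n$ orthogonal to $E$ tend to zero. The component in $E$ converges, and its total displacement is at most a constant times
$$\epsilon_0^{1-\kappa}\sum_n\zeta_n\lesssim\delta^{\kappa/2}\epsilon_0.$$
Its limit is thus nonzero by (3.13). Hence $v_n$ converges to a vector of $E$.

Fix $\delta_K$ so small that Lemma 3.2 and the first assertion of Lemma 3.4 hold. Let $\mathcal G_K$ consist of the points of $\mathcal D(K,\delta_K)$ for which $W_\infty>0$ and $v_n$ converges to a vector of $E$. We have shown that $\mathcal D(K,\delta)\setminus\mathcal G_K$ has measure $o(\delta^d)$. The rest of the ball of radius $\delta$ lies in a cone $|\langle x,e\rangle|\gtrsim K\epsilon$, with a constant independent of $K$. So $\mathcal G=\bigcup_K\mathcal G_K$ has density one, and (i) holds.

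**Step 3. Moment bounds.** Now fix $\mathcal D=\mathcal D(K,\delta_K)$. Let $f_0$ be $C^1$ and compactly supported in its interior, with $\int f_0W_\infty>0$. At time $n$ the curves lie in $\mathcal D(K,\delta'_n)$, where $\delta'_n\to0$. Hence (3.9) and Lemma 3.5 apply to any given weight for large $n$. Write $\mathcal M_k$ and $\Psi_k$ for the mass and drift of the weight $\epsilon_n^k$.

We claim that every weight with $\psi\equiv1$ satisfies
$$\mathcal V_X(n)\lesssim\mathcal M_X(n),\qquad\mathcal M_X(n+1)/\mathcal M_X(n)\to1.\tag{3.15}$$
By Lemma 3.5(a), $|\mathcal M_X(n+1)-\mathcal M_X(n)|\lesssim\delta'_n\mathcal V_X(n)$. Put $B_1=2B/(1-\gamma)$. For large $n$, (3.9) then shows that the inequality $\mathcal V_X\le B_1\mathcal M_X$ persists once it holds. While it fails, $\mathcal V_X$ shrinks by the factor $(1+\gamma)/2$ at each step. So either (3.15) holds or $\mathcal M_X$ decays exponentially.

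For $k\le0$, decay is impossible because $\mathcal M_X\gtrsim\int f_0W_\infty$. For $k>0$, it is excluded by $\mathcal M_0^2\le\mathcal M_k\mathcal M_{-k}$, since $\mathcal M_{-k}$ grows subexponentially. This proves (3.15).

For $k\ne0$, the drift $\Psi_k$ has the sign of $k$. Lemma 3.5(b) and (3.15) give, as $n\to\infty$,
$$\mathcal M_k(n)-\mathcal M_k(n+1)=(1+o(1))\int f_0W_n\,\epsilon_n^{k+1}\Psi_k(v_n)\,dx.\tag{3.16}$$
For $k>0$, Hölder's inequality bounds the right side below by a multiple of $\mathcal M_k(n)^{1+1/k}$. For $k=-1$ the right side is bounded. Hence
$$\mathcal M_k(n)\lesssim n^{-k}\qquad\text{for }k>0\text{ and for }k=-1.\tag{3.17}$$

**Step 4. Identification of the limit.** Put $\mathcal E_n(t)=cn\,\epsilon_{\lfloor nt\rfloor}$. For an integer $k\ge1$ and $0<t_1<t_2$, let
$$\mathcal R_n=\mathcal E_n(t_2)^k-\mathcal E_n(t_1)^k+\int_{t_1}^{t_2}c^{-1}\Psi_k(v_{\lfloor nt\rfloor})\,\mathcal E_n(t)^{k+1}dt .$$
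Summing (3.16) gives $\int f_0W_\infty\mathcal R_n\,dx\to0$. Here the replacement of $W_n$ by $W_\infty$ is justified by the Cauchy–Schwarz inequality and (3.17). Also by (3.17), $\mathcal R_n$ is bounded in $L^2(W_\infty dx)$ on compact subsets of the interior of $\mathcal D$. So the convergence extends from $f_0$ to every bounded measurable $f$ supported in such a compact set.

Choose $f$ so that $fW_\infty\,dx$ is a probability measure carried by $\mathcal G_K$, and let $\mathbb E$ be its expectation. For unit vectors $v\in E$ we have $\tau=1/\mu$, so $\Psi_k(v)=c\Psi(k)$. By (i), we may therefore replace $c^{-1}\Psi_k$ by $\Psi(k)$ in the relation $\mathbb E\mathcal R_n\to0$.

It follows that every subsequence has a further subsequence along which $\mathbb E\mathcal E_n(t)^k\to z_k(t)$ for all $t>0$ and $k\ge1$, where
$$z_k'=-\Psi(k)z_{k+1}.\tag{3.18}$$
Hölder's inequality gives $z_k'\le-\Psi(1)z_k^{1+1/k}$, and hence $z_k(t)\le(k/(\Psi(1)t))^k$. These moments determine a law $\pi_t$, to which $\mathcal E_n(t)$ converges along the subsequence. By (3.17), $\int y^{-1}\pi_t(dy)\lesssim t$.

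Start the process $\mathcal Y$ at a time $t_0\in(0,1)$ with the law $\pi_{t_0}$. By (2.3), its moments $\tilde z_k$ solve (3.18) on $[t_0,\infty)$. So all derivatives of $z_k$ and $\tilde z_k$ agree at $t_0$. Both functions are completely monotone, and $z_k$ is so on all of $(0,\infty)$. Taylor's formula therefore bounds the $j$-th derivatives of both on $[t_0,\infty)$ by
$$|z_k^{(j)}(t_0)|\le j!\,(2/t_0)^jz_k(t_0/2).$$
Hence both are analytic, and they coincide.

Thus $\pi_1$ is the law of $\mathcal Y$ run for time $1-t_0$ from the initial law $\pi_{t_0}$. As $t_0\to0$, this initial law escapes to infinity. By Lemma 2.2 and the scaling property of $\mathcal Y$, the measure $\pi_1$ is the law of $Z$. So $cn\epsilon_n\to Z$ in distribution along the whole sequence.

**Step 5. Conclusion.** By (3.15), $\mathcal V_0(n)$ is bounded, where $\mathcal V_0$ belongs to the weight $1$. As $m$ is integrable, the variables $s_n$ are tight under the measures of Step 4. Since $|\langle x,e\rangle|\lesssim\epsilon^2(1+|s|)$, it follows that $x_n/\epsilon_n\to v^*(x_0)$ in probability.

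Every absolutely continuous law on $\mathcal G$ is a limit in total variation of finite mixtures of these measures, with $K$ varying. Both convergences therefore hold for every such law. In particular, the limit of $cn\epsilon_n$ does not change if we condition on an event of positive probability determined by $x_0$. So this limit is independent of $x_0$, and (ii) follows. □

The threshold $\sigma_0$ depends on $a$, and hence on $A$. Replacing $(Q,A)$ by $(tQ,tA)$ with $t>0$ multiplies $a$ by $t$ and leaves the two constraint sets in $\mathbb R^d$ unchanged. The next result shows that some dependence on this scale is necessary.

**Theorem 3.7.** Assume (A1)–(A4) with $\lambda_1=\lambda_2=1$, and let $\sigma\in(0,1)$. There are arbitrarily small $t>0$ such that, for Algorithm 3.1 applied to $(C,tQ,tA)$, the set
$$\{x_0:\ \liminf_n\sqrt n\,\|x_n-u^*\|>0\}$$
has positive lower density at $u^*$.

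*Proof.* In the variable $z=\Lambda s/a$, the map $G$ becomes
$$z\mapsto(1-\sigma)z-\sigma/z\ \text{ on }(-1/a,a),\qquad z\mapsto(1-\sigma)z-\sigma/a\ \text{ on }[a,\infty).$$
The first formula defines an increasing bijection $G_-:(-\infty,0)\to\mathbb R$. It does not depend on $a$ and satisfies $G_-(z)>z$.

Let $I_0=[1,2]$ and $I_j=G_-^{-j}(I_0)$. These intervals tend to $-\infty$. Their lengths tend to infinity, because $G_-'\to1-\sigma$. For large $j$, choose $a<1$ so that $G(I_0)=(1-\sigma)I_0-\sigma/a$ has the same midpoint as $I_j$. These values of $a$ tend to $0$ as $j\to\infty$.

Then $G(I_0)\subset\operatorname{int}I_j$, and $G(I_0),\dots,G^j(I_0)$ lie in $(-1/a,0)$. Consequently $G^{j+1}(I_0)\subset\operatorname{int}I_0$.

By Lemma 3.2(b), for small $\delta$ an orbit in $\mathcal D$ that enters $\{z\in I_0\}$ returns there every $j+1$ steps. In between, $|s_n|$ stays bounded above and away from zero. Lemma 3.2(a) gives $|\xi_{n+1}-\xi_n|\lesssim\epsilon_n^3$. Hence $\epsilon_n^{-2}=O(n)$.

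It remains to count the orbits that enter. For $z\ge a$, Lemma 3.2(b) reads
$$z^++1/a=(1-\sigma)(z+1/a)(1+O(\epsilon)).$$
Suppose that $x_0\in\mathcal D$ and
$$z_0+1/a\in(1-\sigma)^{-i}\big([\tfrac43,\tfrac53]+1/a\big)\quad\text{for some }i\ge0.$$
Then $i\lesssim\log(1/\epsilon_0)$. The accumulated error factor is $1+O(\epsilon_0\log(1/\epsilon_0))$, so $z_i\in I_0$.

These intervals form a geometric sequence. They therefore fill at least a fixed proportion of every segment $0\le s\le K/\epsilon_0$, whose Euclidean length is comparable to $\epsilon_0$. This gives positive lower density. □

## 4 Examples

**Example 4.1.** Formula (2.1) gives $\Psi(1)=\pi\theta$. Hence
$$\mathbb EZ=\frac1{2\pi(1-\sqrt{1-\theta})},\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\frac2{1+\sqrt{1-\theta}}>1,$$
and $Z$ is never constant.

For metric projections, $\theta=\sigma/2$ and $\sigma_0=\min\{1,a^2\}/(1+a^2)$. The law of $Z$ then depends on $\sigma$ alone. The values $0.15$ and $0.2$ used in [12] lie below $\sigma_0$ whenever $1/2<a<2$.

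**Example 4.2.** Let $C$ and $Q$ be externally tangent unit balls in $\mathbb R^d$, with $A=I$, $S=P_C$ and $T=P_Q$. Then $M=2I$ and $\sigma_0=1/2$. For all but countably many $\sigma<1/2$, Theorem 3.6 shows that, on $\mathcal G$,
$$n\|x_n-u^*\|\longrightarrow 2Z/p(0)\quad\text{in distribution.}$$

Compare the undamped choice $\sigma=1$. On $C\cup Q$, which has density one at $u^*$, the iteration is then the method of alternating projections. Let $\vartheta_n$ be the angle between $x_n$ and $u^*$, seen from the centre of the ball that contains $x_n$. For $n\ge1$,
$$\tan\vartheta_{n+1}=\frac{\sin\vartheta_n}{2-\cos\vartheta_n},\qquad\text{so}\qquad\vartheta_{n+1}=\vartheta_n-\vartheta_n^3+O(\vartheta_n^5).$$
Off the common axis, therefore, $\|x_n-u^*\|\sim(2n)^{-1/2}$. Here the smaller factor gives the faster method.

## 5 Conclusions

At a smooth nondegenerate tangency, and for $\sigma<\sigma_0$ outside a countable set, we have found the limiting direction and the limiting distribution of the error of the self-adaptive iteration for relaxed projections. The result holds in every finite dimension $d\ge2$, on a set of starting points of density one at the solution. Convergence needs no information about $A$, but the range of factors $\sigma$ that produce this law does depend on its scale.

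We have not proved the law for almost every starting point, and we do not claim that $\sigma_0$ is optimal. The effect of the viscosity step on the law also remains open.
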